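# Client-Efficient Federated Learning Algorithms for Nonconvex-PL Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-device federated algorithms usually draw new clients in every round, and with variance reduction they use about $\epsilon^{-3}$ clients to reach an $\epsilon$-stationary point. We ask how many clients are needed if sampled clients can be contacted repeatedly. We consider minimax problems in dimension $d$ with smooth client losses, whose population objective is nonconvex in the primal variable and satisfies the Polyak-Łojasiewicz (PL) condition in the dual variable. Smooth nonconvex minimization is a special case.

If gradient dissimilarity is uniformly bounded, our first-order algorithm succeeds with probability $0.9$ using $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ clients. For $d=O(1/\epsilon)$, this is optimal among all algorithms up to logarithmic factors. If dissimilarity is bounded only in mean square, $\tilde O(d^{1/3}\epsilon^{-2})$ clients suffice. Both bounds come from an oracle that returns accurate population gradients along any adaptively chosen path with short steps. For this oracle problem, we prove lower bounds that match up to logarithmic factors over explicit ranges of $d$. The saving is in the number of clients, not in communication rounds.

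## 1 Introduction

Minimax objectives arise in AUC maximization, adversarial training and generative modeling, and their data are often spread over many devices. Xie et al. (2021) model this by an objective $f=\mathbb E_{i\sim\mathcal D}f_i$ over a possibly infinite client population. Under a PL condition, their algorithm CD-MAGE+ finds an $\epsilon$-stationary point after $\tilde O(\epsilon^{-3})$ client draws. They stress that most of the population never has to be contacted, and they leave lower bounds to future work.

How many clients must take part? Estimating one population gradient already takes about $\epsilon^{-2}$ clients. Foster et al. (2019) ask whether this elementary lower bound is tight for nonconvex minimization. Methods that keep drawing new clients pay an extra factor $1/\epsilon$. Fixing one sample and applying a covering argument pays an extra factor $d$. To avoid both factors, three difficulties must be handled.

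(i) **Overfitting.** Once a client has influenced the iterates, its gradients are biased. Adding noise limits the bias, but suppressing it by noise alone is too expensive.

(ii) **Correcting the bias.** Held-out clients can detect the bias. Each correction, however, makes the iterates depend on those clients too.

(iii) **Long trajectories.** The optimizer needs about $\epsilon^{-2}$ gradients, each with $d$ coordinates.

**Contribution.** Let $L$ be the smoothness constant, $\Delta$ the initial gap, $\kappa$ the dual condition number and $\sigma$ the gradient dissimilarity. Our algorithms require that enrolled clients can be contacted repeatedly.

(i) For smooth nonconvex-PL problems, we find an $\epsilon$-stationary point with probability $0.9$ using

$$
\tilde O\Big(\frac{\kappa^2\sigma^2}{\epsilon^2}+\sqrt{\frac{d\kappa^3L\Delta\sigma}{\epsilon^3}}\Big)
\qquad\text{or}\qquad
\tilde O\Big(\frac{\kappa^2\big(\sigma^2+(dL^2\Delta^2\sigma^2)^{1/3}\big)}{\epsilon^2}\Big)
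$$

clients, according to whether $\sigma$ is a uniform or a mean-square bound (Theorem 2). Up to logarithmic factors, both bounds improve on $\min\{\epsilon^{-3},d\epsilon^{-2}\}$ whenever $1\ll d\ll\epsilon^{-3}$.

(ii) For small $\epsilon$, every algorithm needs $\Omega(\kappa^2\sigma^2/\epsilon^2)$ clients (Theorem 3). So the first bound is optimal up to logarithmic factors when $d\le\kappa\sigma^3/(L\Delta\epsilon)$. This answers the question of Foster et al. affirmatively for smooth losses with uniformly bounded gradient noise in that range of dimensions.

(iii) Our algorithms rest on a reusable gradient oracle. We determine the client complexity of such an oracle, up to logarithmic factors, under both dissimilarity assumptions and in the ranges of $d$ given in Theorem 4. The exponents $d^{1/2}$ and $d^{1/3}$ are sharp for this task.

**Notation.** We write $z=(x,y)\in\mathbb R^p\times\mathbb R^q$ and $d=p+q$. Norms are Euclidean, and $\mathbb E_{\mathcal D}$ averages over a new client. The symbol $\tilde O$ hides absolute constants and polylogarithmic factors in the parameters, including $d$.

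## 2 Related Work

**Minimax optimization and federated learning.** Recursive gradient estimates give the $\epsilon^{-3}$ rate for minimization (Fang et al. 2018) and for nonconvex-strongly-concave problems (Luo et al. 2020). Xie et al. (2021) and Sharma et al. (2022) study federated minimax methods. Oracle lower bounds are known for minimization (Arjevani et al. 2023), for strongly concave and PL duals (Zhang, Wu, and Yang 2026; Pan and Li 2026), and for general minimax problems (Bernasconi et al. 2026). Those bounds count oracle calls, whereas we count sampled clients.

**Sample complexity of stationarity.** Uniform convergence of gradients gives error $\tilde O(\sqrt{d/n})$ from $n$ samples; see Mei, Bai, and Montanari (2018). Zhou et al. (2020) apply adaptive data analysis to private gradient methods and report the rate $d^{1/4}/\sqrt n$. Our two rates are $\tilde O(n^{-1/2}+(\sqrt d/n)^{2/3})$ and $\tilde O(d^{1/6}/\sqrt n)$. The term $(\sqrt d/n)^{2/3}$ also appears in Arora et al. (2023), for private stationarity of the *empirical* risk. Their population bound contains the term $n^{-1/3}$. We borrow the dyadic tree of gradient differences from that work and from Asi et al. (2021).

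**Adaptive data analysis.** Noise addition answers $K$ adaptive bounded queries to accuracy $\alpha$ with $\tilde O(\sqrt K/\alpha^2)$ samples (Bassily et al. 2016). That bound is too weak for our purpose, so we also correct the bias. The ingredients are the sparse holdout checks of Dwork et al. (2015), mistake-driven reweighting (Hardt and Rothblum 2010), and variance-sensitive stability (Feldman and Steinke 2018). We combine them in a chain of cohorts controlled by one potential function. Our oracle lower bound adapts interactive fingerprinting (Hardt and Ullman 2014; Steinke and Ullman 2015), using the Beta prior of Steinke and Ullman (2017).

## 3 Problem Setting and Algorithms

We consider

$$
\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q} f(x,y),\qquad f=\mathbb E_{i\sim\mathcal D}f_i,\qquad \nabla f=\mathbb E_{i\sim\mathcal D}\nabla f_i .
$$

Let $\Phi(x)=\max_y f(x,y)$. A point $x$ is $\epsilon$-stationary if $\|\nabla\Phi(x)\|\le\epsilon$. The case $q=0$ is minimization. An algorithm *uses $n$ clients* if it accesses the losses of at most $n$ independent draws from $\mathcal D$.

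**Definition 1.** An *analyst* submits points $z_0,\dots,z_N$ one at a time, with $\|z_t-z_{t-1}\|\le\delta/L$, and receives an answer $v_t$ after each. The analyst may know $\mathcal D$ but sees the sampled clients only through the answers. An *$(N,\delta)$-oracle* for a class of populations guarantees, for every population in the class and every analyst,

$$
\mathbb P\big(\|v_t-\nabla f(z_t)\|\le\delta\text{ for all }t\big)\ge0.9 .
$$

Our method has three layers. The outer layer is a normalized descent-ascent scheme.

> **Algorithm 1: Optimization on the server.**
> **Input:** $z_0$, $\delta$, $N$. For $t=0,\dots,N$:
> 1. Obtain $v_t=(v^x,v^y)$ at $z_t$ from Algorithm 2.
> 2. If $\|v^y\|>2\delta$, move $y$ by $(\delta/L)\,v^y/\|v^y\|$.
> 3. Otherwise, if $\|v^x\|>10\kappa\delta$, move $x$ by $-(\delta/L)\,v^x/\|v^x\|$.
> 4. Otherwise, return $x_t$.

The middle layer assembles each gradient from differences at dyadic scales. It uses mean estimators numbered $0,\dots,H$, each with its own clients. Its *bounded mode* is for uniformly bounded dissimilarity, and its *variance mode* is for a mean-square bound.

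> **Algorithm 2: The gradient oracle at step $t$.**
> **Input:** height $H\ge0$. All estimates have target accuracy $\delta'=\delta/(H+1)$.
> 1. If $t=0$, or if $2^H$ divides $t$ in variance mode, estimate $\nabla f(z_t)$ from new clients by a geometric median of means. Return this as $v_t$.
> 2. Otherwise, if $2^H$ divides $t$, set $\ell=H$ and $g(i)=\nabla f_i(z_t)-v_{t-1}$.
> 3. Otherwise, let $2^\ell$ be the largest power of two dividing $t$, and set $t'=t-2^\ell$ and
> $$g(i)=\nabla f_i(z_t)-\nabla f_i(z_{t'})-(v_{t-1}-v_{t'}).$$
> 4. Obtain an estimate $\hat g$ of $\mathbb E_{\mathcal D}g$ from estimator $\ell$. Return $v_t=v_{t-1}+\hat g$.

Each mean estimator turns a vector query into $d$ scalar queries by a random rotation (Lemma 4) and passes them to the inner layer. That layer holds independent cohorts $C_1,\dots,C_J$ of $S$ clients each. Cohort $j$ has a correction function $u_j$, initially zero. Its estimate for a scalar query $\psi$ is

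$$
Q_j(\psi)=\frac1S\sum_{i\in C_j}\big(1+\tanh u_j(i)\big)\,\psi(i).
$$

A client $i\in C_j$ stores only the number $u_j(i)$. The corrections, and a counter $W$ that starts at zero, persist across queries.

> **Algorithm 3: Answering one of $K=2^{J-1}$ scalar queries $\psi$.**
> **Input:** parameters $\alpha,\lambda,\eta$.
> 1. Go through $j=1,\dots,J-1$ and $s\in\{-1,1\}$. Test $(j,s)$ *fires* with probability $1/(1+e^{-a})$, where
> $$a=\big[s\big(Q_j(\psi)-Q_{j+1}(\psi)\big)-2\alpha\big]/\lambda.$$
> 2. As soon as a test $(j,s)$ fires, update
> $$u_j\leftarrow u_j-\eta s\psi,\qquad u_{j+1}\leftarrow u_{j+1}+\eta s\psi/2,\qquad W\leftarrow W+2^j .$$
> Abort if $W\ge K$. Otherwise restart step 1.
> 3. After a full pass with no firing, return $Q_1(\psi)+\mathcal N(0,\lambda^2)$.

The first cohort supplies all answers and is allowed to overfit. Each later cohort has half the firing budget of the previous one. The last cohort affects the run only by aborting it.

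## 4 Convergence Analysis

The main task is to show that Algorithm 3 rarely aborts. All proofs are in the Appendix. Assumptions 1–3 correspond to those of Xie et al. (2021), with the primal and dual constants merged.

**Assumption 1 (Mean-square dissimilarity).** For all $z$, $\mathbb E_{\mathcal D}\|\nabla f_i(z)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (PL condition).** The maximum defining $\Phi$ is attained, and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ for all $(x,y)$, where $0<\mu\le L$.

We set $\kappa=L/\mu$, with $\kappa=1$ when $q=0$. We also fix a finite

$$
\Delta\ge\big[\Phi(x_0)-\inf\Phi\big]+\big[\Phi(x_0)-f(x_0,y_0)\big].
$$

Some results use the following strengthening of Assumption 1.

**Assumption 4 (Uniform dissimilarity).** For all $i$ and $z$, $\|\nabla f_i(z)-\nabla f(z)\|\le\sigma$.

**Lemma 1.** Under Assumptions 2 and 3, $\Phi$ is $2\kappa L$-smooth, and $\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|$.

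### 4.1 Analysis of the mean estimators

Suppose an analyst adaptively asks at most $K=2^{J-1}\ge2$ scalar queries. Each satisfies $|\psi|\le A$ and $\mathbb E_{\mathcal D}\psi^2\le\nu^2$, where $0<\alpha\le\nu\le A$. For $\gamma\in(0,1)$ and a sufficiently large absolute constant $C_0$, choose

$$
\Gamma=C_0\ln\frac{KA}{\alpha\gamma},\quad
\lambda=\frac\alpha\Gamma,\quad
\eta=\frac{\alpha}{3\nu^2},\quad
S=\Big\lceil C_0\Gamma^2\Big(\frac{\nu^2}{\gamma\alpha^2}+\frac{A\sqrt K}{\alpha}\Big)\Big\rceil. \tag{1}
$$

Condition on the analyst's own randomness. The *transcript* consists of all test outcomes and answers. It determines the queries, and hence the functions $u_j$ on the whole population.

Fix a position in $C_j$, occupied by client $i$, and draw an independent client $i'$. Let $P$ be the joint law of the cohorts, $i'$ and the transcript. Let $P'$ be the corresponding law when the algorithm uses $i'$ in place of $i$. The next lemma shows that the influence of a client decays geometrically along the chain.

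**Lemma 2.** Let $\rho=dP/dP'$ and $\mathcal E=\{|\ln\rho|\le1/3\}$. With the parameters (1),

$$
\max\{P(\mathcal E^c),P'(\mathcal E^c)\}\le2e^{-\Gamma},
\qquad
\mathbb E_{P'}\big[(\rho-1)^2\mathbf 1_{\mathcal E}\big]\le\frac{864\,K\nu^2}{2^j(S\lambda)^2}.
$$

To count firings, we use a potential function. Let $F(u)=u+\ln\cosh u$, and let $w_j$ be half the sum of the squared increments of $u_j$ so far. Define

$$
\Psi=\sum_{j=1}^J\frac{2^j}{S}\sum_{i\in C_j}\big[F(u_j(i))-w_j(i)\big]. \tag{2}
$$

A firing caused by a real disagreement decreases $\Psi$, while Lemma 2 bounds $\mathbb E\Psi$ from below. This gives the following guarantees.

**Lemma 3.** With the parameters (1), the following holds with probability at least $1-\gamma$. Algorithm 3 never aborts, and every answer is within $3J\alpha$ of $\mathbb E_{\mathcal D}\psi$.

**Lemma 4.** Consider $k$ adaptive queries $g$ with values in $\mathbb R^d$, each satisfying $\|g\|\le A$ and $\mathbb E_{\mathcal D}\|g\|^2\le\nu^2$. Let $0<\delta'\le\nu\le A$. With probability at least $1-\gamma$, all their means can be estimated within $\delta'$ using

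$$
\tilde O\Big(\frac{\nu^2}{\gamma\delta'^2}+\frac{A\sqrt{dk}}{\delta'}\Big)\quad\text{clients.}
$$

### 4.2 Analysis of the oracle and the optimizer

**Theorem 1.** Let $R=\sigma/\delta\ge1$. For a suitable $H$, Algorithm 2 is an $(N,\delta)$-oracle using

(a) $\tilde O\big(R^2+\sqrt{dNR}\big)$ clients under Assumptions 2 and 4, in bounded mode;

(b) $\tilde O\big(R^2+(dN^2R^2)^{1/3}\big)$ clients under Assumptions 1 and 2, in variance mode.

**Theorem 2.** Suppose Assumptions 1–3 hold and $0<\epsilon\le\kappa\sigma$. Set $\delta=\epsilon/(14\kappa)$ and $N=\lfloor2L\Delta/\delta^2\rfloor$. With probability at least $0.9$, Algorithm 1 returns an $\epsilon$-stationary point. It uses

$$
\tilde O\Big(\frac{\kappa^2\big(\sigma^2+(dL^2\Delta^2\sigma^2)^{1/3}\big)}{\epsilon^2}\Big)
$$

clients. If Assumption 4 also holds, the bounded mode gives the same guarantee with

$$
\tilde O\Big(\frac{\kappa^2\sigma^2}{\epsilon^2}+\sqrt{\frac{d\kappa^3L\Delta\sigma}{\epsilon^3}}\Big)\quad\text{clients.}
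$$

**Remark 1.** The method uses only gradients and polynomially many arithmetic operations. It makes $O(dN)$ scalar queries and firings in total, so it needs more rounds than CD-MAGE+. In the centralized setting, where each client is one sample, Theorem 2 is a sample complexity bound and the availability requirement disappears.

### 4.3 Lower bounds

Both lower bounds allow unrestricted access to the sampled loss functions and unlimited computation.

**Theorem 3.** Let $p\ge1$, and let either $q\ge1$ and $\kappa\ge2$, or $q=0$ and $\kappa=1$. Suppose $\epsilon\le\min\{\kappa\sigma/12,\sqrt{\kappa L\Delta}/3\}$. Any algorithm that finds an $\epsilon$-stationary point with probability $0.9$ on all problems satisfying Assumptions 2–4 uses $\Omega(\kappa^2\sigma^2/\epsilon^2)$ clients.

**Theorem 4.** Let $N\ge1$, and let $R=\sigma/\delta$ exceed a sufficiently large absolute constant.

(a) If $N/R\le d\le NR$, every $(N,\delta)$-oracle for Assumptions 2 and 4 uses $\Omega(R^2+\sqrt{dNR})$ clients.

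(b) If $N/R^2\le d\le NR$, every $(N,\delta)$-oracle for Assumptions 1 and 2 uses $\Omega(R^2+(dN^2R^2)^{1/3})$ clients.

**Remark 2.** In the setting of Theorem 3, the client complexity of stationarity is $\tilde\Theta(\kappa^2\sigma^2/\epsilon^2)$ whenever $d\le\kappa\sigma^3/(L\Delta\epsilon)$. Theorem 4 concerns arbitrary analysts, so it is not a lower bound for stationarity. It shows that, in its ranges, a better general-purpose oracle cannot improve Theorem 2 by more than logarithmic factors.

## 5 Conclusion

Reusing and reweighting clients reduces the number needed for smooth nonconvex-PL minimax problems by polynomial factors when $1\ll d\ll\epsilon^{-3}$. With uniformly bounded dissimilarity and $d=O(1/\epsilon)$, the resulting client complexity is optimal up to logarithmic factors. We have not determined the optimal complexity of stationarity for larger $d$, or under mean-square dissimilarity alone. It would also be useful to obtain the same savings with fewer rounds and with clients that may fail to return.

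## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Let $Y^*(x)$ be the set of maximizers of $f(x,\cdot)$. We use two standard consequences of smoothness and the PL condition:

- $\operatorname{dist}(y,Y^*(x))\le\|\nabla_yf(x,y)\|/\mu$ (Karimi, Nutini, and Schmidt 2016).
- $\Phi$ is differentiable, with $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$ (Nouiehed et al. 2019).

Taking $y^*$ nearest to $y$ gives the second claim. Now apply that claim at $(x',y^*)$ with $y^*\in Y^*(x)$. Since $\|\nabla_yf(x',y^*)\|\le L\|x-x'\|$, we get $\|\nabla\Phi(x')-\nabla\Phi(x)\|\le(\kappa+1)L\|x-x'\|$. ∎

### A.2 Proofs of the results in Section 4.1

A run has at most $K$ firings and at most $4JK$ tests. We call a term *negligible* if it is at most an absolute constant times $(KA/\alpha)^{10}e^{-\Gamma}$. For large $C_0$, each such term below is at most $\gamma/100$.

**Proof of Lemma 2.** Fix the past transcript and replace $i$ by $i'$. This affects only tests with index $j-1$ or $j$, and also the answers if $j=1$. The logit of such a test, or the mean of such an answer divided by $\lambda$, changes by some $h$ with

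$$
|h|\le\frac{2(|\psi(i)|+|\psi(i')|)}{S\lambda}\le\xi:=\frac{4A}{S\lambda}.
$$

Call an affected output *charged* if it is a firing or an answer. For $j\ge2$, each charged output adds at least $2^{j-1}$ to $W$, so there are at most $K2^{1-j}+1$ of them. For $j=1$ there are at most $2K$. In both cases their number is at most $m_j:=4K2^{-j}$.

Let $\Theta$ be the sum of $h^2$ over charged outputs. We claim that

$$
\mathbb E_P\exp(r\ln\rho-3r^2\Theta)\le1\qquad\text{for }1\le r\le1/(4\xi). \tag{3}
$$

The variable in (3) is a product over outputs. It suffices to show that each factor has conditional expectation at most one. For an answer, this expectation is $\exp(r(r+1)h^2/2-3r^2h^2)\le1$.

For a test with firing probability $\theta$ under $P$, the likelihood ratio of the outcome $o\in\{0,1\}$ is $e^{oh}(1-\theta+\theta e^{-h})$. The conditional expectation is therefore

$$
(1-\theta+\theta e^{-h})^r\big(1-\theta+\theta e^{rh-3r^2h^2}\big)
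\le\exp\Big(\theta\big[r(e^{-h}-1)+e^{rh-3r^2h^2}-1\big]\Big).
$$

Put $\omega=rh-rh^2$. Then $r(e^{-h}-1)\le-\omega$. Also $|\omega|\le\frac54r|h|\le\frac12$, so $\ln(1+\omega)\ge\omega-\omega^2\ge rh-3r^2h^2$. Hence the bracket is nonpositive, which proves (3).

*Tail bound.* Take $r=1/(4\xi\sqrt K)$. By (1), $r\ge C_0\Gamma/16\ge3(\Gamma+1)$. Since $\Theta\le2K\xi^2$, we have $3r^2\Theta\le1$. Markov's inequality gives $P(\ln\rho>1/3)\le e^{-\Gamma}$. The same bound holds under $P'$, because $\rho>1$ on this event. Swapping $i$ and $i'$ exchanges $P$ with $P'$ and $\rho$ with $1/\rho$, which handles the event $\ln\rho<-1/3$.

*Second moment.* Under $P$, the client $i'$ is independent of the transcript. Thus $\mathbb E_P\sum_{\rm charged}\psi(i')^2\le m_j\nu^2$, and the same holds for $i$ under $P'$. Since $1/2\le\rho\le3/2$ on $\mathcal E$,

$$
\mathbb E_P\sum_{\rm charged}\psi(i)^2\le\tfrac32m_j\nu^2+2e^{-\Gamma}m_jA^2\le2m_j\nu^2 .
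$$

By (3) with $r=1$ and Jensen's inequality,

$$
\mathbb E_{P'}[\rho\ln\rho-\rho+1]=\mathbb E_P\ln\rho\le3\,\mathbb E_P\Theta\le\frac{72\,m_j\nu^2}{(S\lambda)^2}.
$$

The integrand on the left is nonnegative, and it is at least $(\rho-1)^2/3$ on $\mathcal E$. Substituting $m_j$ finishes the proof. ∎

**Proof of Lemma 3.** Below, $\Psi$, $W$, $u_j$ and $w_j$ are evaluated at the end of the run.

*Upper bound on the potential.* We have $F'=1+\tanh$ and $F''\le1$. An increment $\zeta$ of $u_j$ therefore raises $F(u_j)-w_j$ by at most $F'\zeta$, with $F'$ taken before the update. So a firing of test $(j,s)$ changes (2) by at most

$$
-2^j\eta\,s\big(Q_j(\psi)-Q_{j+1}(\psi)\big).
$$

Call the firing *false* if $s(Q_j-Q_{j+1})<\alpha$. Each test produces a false firing with conditional probability at most $e^{-\Gamma}$. Also $|Q_j-Q_{j+1}|\le4A$ and $2^j\le K$. Hence

$$
\mathbb E\Psi\le-\eta\alpha\,\mathbb EW+20\,\eta AJK^2e^{-\Gamma}. \tag{4}
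$$

*Lower bound on the potential.* Use the notation of Lemma 2, and write $u=u_j(i)$ and $w=w_j(i)$. For $|b|\le1$, the convex conjugate of $\ln\cosh$ at $b$ is the relative entropy of $\mathrm{Ber}(\frac{1+b}2)$ with respect to $\mathrm{Ber}(\frac12)$. This is at most $b^2$, so $\ln\cosh u+bu\ge-b^2$. Taking $b=(\rho-1)/\rho$ gives, on $\mathcal E$,

$$
\rho\,(F(u)-w)=u+\rho(\ln\cosh u+bu)-\rho w\ \ge\ u-2(\rho-1)^2-2w .
$$

Deterministically, $|u|\le KA/\alpha$ and $0\le w\le K(A/\alpha)^2$. Lemma 2 then yields

$$
\mathbb E_P[F(u)-w]\ge\mathbb E_{P'}[u-2w]-\frac{1728\,K\nu^2}{2^j(S\lambda)^2}-O\big(K(A/\alpha)^2e^{-\Gamma}\big). \tag{5}
$$

By symmetry, the left side is the expected average of $F(u_j)-w_j$ over $C_j$. Under $P'$, the transcript has its usual law and is independent of $i$. So the first term on the right equals $\mathbb E\,\mathbb E_{\mathcal D}[u_j-2w_j]$.

The update rule gives

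$$
\sum_j2^ju_j\equiv0,\qquad\sum_j2^j\,\mathbb E_{\mathcal D}w_j\le\tfrac34\eta^2\nu^2W .
$$

Multiply (5) by $2^j$, sum over $j$, and compare with (4). Since $\eta\alpha-\frac32\eta^2\nu^2=\alpha^2/(6\nu^2)$, we obtain

$$
\mathbb EW\le\frac{10368\,JK\,\Gamma^2\nu^4}{S^2\alpha^4}+\text{(negligible)}\le\frac{\gamma K}4 .
$$

The last step uses (1) and $J\le\Gamma$. By Markov's inequality, the run aborts with probability at most $\gamma/4$.

*Accuracy.* Consider an auxiliary run with the same randomness in which tests with index $J-1$ never fire. Its queries are independent of $C_J$. By Bernstein's inequality, their plain averages over $C_J$ are all within $\alpha$ of their means, except with probability

$$
2K\exp\Big(-\frac{S\alpha^2}{2\nu^2+2A\alpha}\Big),
$$

which is negligible. A firing with index $J-1$ aborts the real run. So if the real run does not abort, it coincides with the auxiliary run and has $u_J\equiv0$.

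Except with negligible probability, every test with $s(Q_j-Q_{j+1})\ge3\alpha$ fires, and every Gaussian perturbation has size at most $\alpha$. Each answer then has error at most $\alpha+3(J-1)\alpha+\alpha\le3J\alpha$. ∎

**Proof of Lemma 4.** After a query $g$ is fixed, draw a uniformly random orthonormal basis $U_1,\dots,U_d$. Let $\psi_m(i)$ be $\sqrt d\,\langle U_m,g(i)\rangle$ clipped to $[-\beta\|g(i)\|,\beta\|g(i)\|]$, where

$$
\beta^2=2\ln\frac{8d^{3/2}kA}{\gamma\delta'}.
$$

Then $|\psi_m|\le\beta A$ and $\mathbb E_{\mathcal D}\psi_m^2\le\beta^2\nu^2$. For a fixed client, clipping occurs with probability at most $2e^{-\beta^2/2}$, by the spherical cap bound. The expected absolute change in the population mean due to clipping is thus at most $2\sqrt d\,Ae^{-\beta^2/2}$. By Markov's inequality and a union bound, all $dk$ changes are at most $\delta'/2$ with probability at least $1-\gamma/2$.

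Apply Lemma 3 with $K$ the least power of two that is at least $\max\{2,dk\}$, with $\alpha=\delta'/(6J)$, and with failure probability $\gamma/2$. Every answer $a_m$ is then within $\delta'$ of $\sqrt d\,\langle U_m,\mathbb E_{\mathcal D}g\rangle$. Hence $\hat g=d^{-1/2}\sum_ma_mU_m$ is within $\delta'$ of $\mathbb E_{\mathcal D}g$. The number of clients is $JS$, which has the stated order by (1). ∎

### A.3 Proofs of the results in Section 4.2

**Proof of Theorem 1.** Suppose that all answers before step $t$ are accurate within $\delta$. A query at level $\ell<H$ then satisfies

$$
\|\mathbb E_{\mathcal D}g\|\le3\delta,\qquad
\|g-\mathbb E_{\mathcal D}g\|\le2^{\ell+1}\delta,\qquad
\mathbb E_{\mathcal D}\|g\|^2\le4\sigma^2+9\delta^2 .
$$

So it meets the conditions of Lemma 4 with $A=5\cdot2^\ell\delta$ and $\nu=\min\{A,4\sigma\}$. In bounded mode, a query at level $H$ meets them with $A=\nu=3\sigma$. Level $\ell$ receives at most $N/2^\ell$ queries, and we omit levels that receive none.

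Give each estimator failure probability $1/(20(H+1))$. A geometric median of means estimates a mean within $\delta'$, with failure probability $\gamma\le1/2$, from $O(\sigma^2\delta'^{-2}\ln(1/\gamma))$ samples of variance at most $\sigma^2$ (Minsker 2015). We use it with $\gamma=1/(20(N+1))$.

For the analysis, replace any query that violates its bounds by the zero query. From the viewpoint of one estimator, the rest of the system is an analyst whose own randomness is independent of that estimator's clients. So in this modified run, all estimates are accurate within $\delta'$ with probability at least $0.9$.

On this event we argue by induction on $t$. If earlier answers are accurate within $\delta$, the query at step $t$ is not replaced. If $2^H$ divides $t$, the error of $v_t$ is at most $\delta'$. Otherwise,

$$
v_t-\nabla f(z_t)=\big(v_{t'}-\nabla f(z_{t'})\big)+\big(\hat g-\mathbb E_{\mathcal D}g\big).
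$$

At most $H$ applications of $t\mapsto t'$ reach a multiple of $2^H$. The error is therefore at most $(H+1)\delta'=\delta$. In particular, the modified run coincides with the real one.

It remains to count clients. By Lemma 4, level $\ell<H$ uses $\tilde O(R^2+\sqrt{dN2^\ell})$ of them.

(a) Level $H$ uses $\tilde O(R^2+R\sqrt{dN/2^H})$ clients. Choose $R\le2^H<2R$.

(b) The estimates from new clients use $\tilde O((1+N/2^H)R^2)$ clients in total. Let $m=(NR^4/d)^{1/3}$, and let $2^H$ be the largest power of two not exceeding $\max\{1,m\}$. Then $2^H\ge m/2$, and every level $\ell<H$ has $2^\ell\le m$. For $N\ge1$, the claim follows from

$$
\sqrt{dNm}=NR^2/m=(dN^2R^2)^{1/3}.
$$

For $N=0$, only the initial estimate is needed. ∎

**Proof of Theorem 2.** Work on the event that all answers are accurate within $\delta$. Let $V(x,y)=2\Phi(x)-f(x,y)$. Then $V\ge\inf\Phi$ and $V(z_0)-\inf\Phi\le\Delta$.

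A dual step decreases $V$ by at least

$$
\frac\delta L\big(\|v^y\|-\delta\big)-\frac{\delta^2}{2L}\ge\frac{\delta^2}{2L}.
$$

If no dual step is taken, then $\|\nabla_yf\|\le3\delta$. Lemma 1 gives $\|\nabla\Phi-v^x\|\le4\kappa\delta$ and $\|\nabla_xV-v^x\|\le7\kappa\delta$. Moreover, $V$ is $5\kappa L$-smooth in $x$. A primal step therefore decreases $V$ by at least

$$
\frac\delta L(10\kappa\delta-7\kappa\delta)-\frac{5\kappa\delta^2}{2L}\ge\frac{\delta^2}{2L}.
$$

So the algorithm returns after at most $N$ steps, at a point with $\|\nabla\Phi\|\le14\kappa\delta=\epsilon$. The client counts follow by substituting $R=14\kappa\sigma/\epsilon$ and $N\le392\kappa^2L\Delta/\epsilon^2$ into Theorem 1. ∎

### A.4 Proofs of the results in Section 4.3

We use a standard two-point bound. Let $\xi_i\in\{\pm\sigma/2\}$ have mean $m$ or $-m$, where $0<m\le\sigma/4$. The relative entropy between the two laws is $O(m^2/\sigma^2)$. By Pinsker's inequality, distinguishing them with probability $0.9$ takes $\Omega(\sigma^2/m^2)$ samples.

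**Proof of Theorem 3.** Start at the origin, use one coordinate of each variable, and take $m=3\epsilon/\kappa$. For $q\ge1$, let

$$
f_i(x,y)=\tfrac L2xy-\tfrac\mu2y^2+\xi_iy .
$$

Assumptions 2–4 hold, and $\Phi(x)=(Lx/2\pm m)^2/(2\mu)$. The initial gap is $m^2/\mu\le\Delta$. A point is $\epsilon$-stationary exactly when $|Lx/2\pm m|\le2\epsilon/\kappa$. These two sets are disjoint, so the two-point bound applies. For $q=0$, the same argument works with $f_i(x)=Lx^2/2+\xi_ix$. ∎

Theorem 4 follows from the next lemma.

**Lemma 5.** There is an absolute constant $c\in(0,1)$ with the following property. Let $b\ge1$, $\pi\in(0,1]$ and an integer $T\ge1$ satisfy

$$
Tb\le cd,\qquad T\sqrt b\le c\pi N .
$$

Consider the populations of $L$-smooth losses for which, at every point,

$$
\|\nabla f_i-\nabla f\|\le\frac{\delta\sqrt b}{c\pi},\qquad
\mathbb E_{\mathcal D}\|\nabla f_i-\nabla f\|^2\le\frac{\delta^2b}{c\pi}.
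$$

Every $(N,\delta)$-oracle for this class uses more than $cTb/\pi$ clients.

**Proof.** We take $c$ sufficiently small. Note that $d\ge1/c$ is then large.

*A random population.* Let $M=\lfloor d/100\rfloor$ be the number of client types. A *site* is a pair $s=(t,B)$ with $t\in[T]$ and $B\subseteq[M]$. Independently for each site, draw $\theta_s\in[-1,1]^d$ with independent coordinates of density proportional to $(1-\theta^2)^{b-1}$. Given $\theta_s$, draw independent vectors $X_{s,1},\dots,X_{s,M}\in\{\pm1\}^d$ with independent coordinates and mean $\theta_s$. Put $m_s=\theta_s/\sqrt d$ and $g_{s,i}=X_{s,i}/\sqrt d$.

Let $\chi$ be a fixed smooth radial bump that equals one near the origin and is supported in the open unit ball. Set $a=40\delta\sqrt b/\pi$ and $r=C_\chi a/L$, where $C_\chi$ is a large absolute constant. By a volume argument, the ball of radius $4r$ contains $2^d\ge T2^M$ points at mutual distance at least $2r$. Assign one such point $z_s$ to each site.

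With probability $1-\pi$, a client has the zero loss. Otherwise it has a uniformly random type $i\in[M]$ and the loss

$$
f_i(z)=a\sum_{s=(t,B):\,i\notin B}\langle g_{s,i},z-z_s\rangle\,\chi\big((z-z_s)/r\big).
$$

The supports are disjoint, so $f_i$ is $L$-smooth and $\|\nabla f_i\|\le C_\chi a$. The dissimilarity is at most $2C_\chi a$, and its mean square is at most $\pi C_\chi^2a^2$. So every realization belongs to the class. At a site $s=(t,B)$,

$$
\nabla f(z_s)=\frac{\pi a}M\sum_{i\notin B}g_{s,i}. \tag{6}
$$

*The analyst.* The analyst knows the realization. It starts with $B_1=\emptyset$ and gives each type the score zero. At stage $t$, it walks to the site $s_t=(t,B_t)$ and normalizes the answer received there to a unit vector $e_t$, chosen arbitrarily if the answer is zero. It adds $\langle e_t,g_{s_t,i}-m_{s_t}\rangle$ to the score of each $i\notin B_t$. It then forms $B_{t+1}$ by adding to $B_t$ all types whose score exceeds $1/\sqrt b$. The walk takes at most $T(8rL/\delta+1)\le N$ steps.

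*Four likely events.* Suppose the oracle uses $n\le cTb/\pi$ clients, and let $I$ be the set of sampled types. We claim that, for small $c$, each of the following holds with probability at least $0.9$.

1. $|I|\le Tb/400$.
2. For every site $s$ and every $I'\subseteq[M]$, we have $\|m_s\|^2\ge1/(6b)$ and $\|\sum_{i\in I'}(g_{s,i}-m_s)\|\le2\sqrt{|I'|}$.
3. $|B_{T+1}\setminus I|\le M/4$.
4. $|\sum_tY_t|\le T\sqrt b/5$, where
$$
Y_t=\sum_{i\in I\setminus B_t}\langle e_t,g_{s_t,i}-m_{s_t}\rangle-2b\,\langle e_t,m_{s_t}\rangle .
$$

Event 1 follows from $\mathbb E|I|\le cTb$ and Markov's inequality.

For event 2, each coordinate of $\theta_s$ has $\mathbb E\theta^2=1/(2b+1)$ and $\mathbb E\theta^4\le3(\mathbb E\theta^2)^2$. For independent nonnegative variables $Z_k$, Maurer (2003) shows that

$$
\mathbb P\Big(\sum_k(\mathbb EZ_k-Z_k)\ge\tau\Big)\le\exp\Big(-\frac{\tau^2}{2\sum_k\mathbb EZ_k^2}\Big).
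$$

So the first inequality fails at a given site with probability at most $e^{-d/24}$. Given $\theta_s$, the coordinates of $|I'|^{-1/2}\sum_{i\in I'}(X_{s,i}-\theta_s)$ are independent and $1$-subgaussian for nonempty $I'$. Each such coordinate $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$. So the second inequality fails with probability at most $2^{d/2}e^{-d}\le e^{-d/2}$. The total failure probability is at most $T2^Me^{-d/24}+T4^Me^{-d/2}$, which is small because $T\le d$.

For events 3 and 4, let $\mathcal F_t$ be generated by:

- the sampled types and the oracle's randomness;
- all $g_{s,i}$ with $s=(t',B)$ and $i\in I\setminus B$, for every stage $t'$;
- all variables at sites of stages before $t$.

This includes the oracle's entire input, so $s_t$ and $e_t$ are $\mathcal F_t$-measurable.

The score of a type outside $I$ is a martingale whose increments have conditional variance at most $1/d$. By Kolmogorov's inequality, it ever exceeds $1/\sqrt b$ with probability at most $Tb/d\le c$. Markov's inequality gives event 3.

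Let $k_t=|I\setminus B_t|$. By Beta-Bernoulli conjugacy, the coordinates of $\theta_{s_t}$ are independent given $\mathcal F_t$. Their variances are at most $1/(k_t+2b)$, and

$$
\mathbb E[m_{s_t}\mid\mathcal F_t]=\frac1{k_t+2b}\sum_{i\in I\setminus B_t}g_{s_t,i}.
$$

Thus $Y_t$ is a martingale difference with conditional variance at most $(|I|+2b)/d$. It follows that $\mathbb E(\sum_tY_t)^2\le3T^2b/d$. By Chebyshev's inequality, event 4 fails with probability at most $75/d$.

*The contradiction.* Suppose that events 1–4 hold and all answers are accurate. Events 1 and 3 give $M-|B_t|\ge M/2$. By (6) and event 2, a positive multiple of the answer at $s_t$ lies within

$$
\frac{2\delta}{\pi a}+2\sqrt{\frac2M}\le\frac1{10\sqrt b}
$$

of $m_{s_t}$. Hence

$$
\langle e_t,m_{s_t}\rangle\ge\|m_{s_t}\|-\frac1{5\sqrt b}\ge\frac1{5\sqrt b}.
$$

By event 4, the final scores of the types in $I$ sum to

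$$
2b\sum_t\langle e_t,m_{s_t}\rangle+\sum_tY_t\ \ge\ \frac{T\sqrt b}5 .
$$

On the other hand, let $I_t=I\cap(B_{t+1}\setminus B_t)$. A type in $I_t$ had score at most $1/\sqrt b$ before its last increment. A type in no $I_t$ ends with score at most $1/\sqrt b$. By events 1 and 2, the same sum is at most

$$
\frac{|I|}{\sqrt b}+2\sum_t\sqrt{|I_t|}\le\frac{|I|}{\sqrt b}+2\sqrt{T|I|}\le\Big(\frac1{400}+\frac1{10}\Big)T\sqrt b .
$$

This is a contradiction. So the oracle fails with probability at least $0.6$ on the random population, and hence on some fixed realization. ∎

**Proof of Theorem 4.** The linear losses $f_i(z)=\xi_iz_1$, where $z_1$ is the first coordinate, give the bound $\Omega(R^2)$ by the two-point argument with $m=2\delta$. For the other terms, let $c$ be as in Lemma 5, and assume $R\ge1/c$.

(a) Let $T=\lfloor cN/R\rfloor$. If $T=0$, then $\sqrt{dNR}\le NR\le R^2/c$, and we are done. Otherwise set

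$$
b=\min\{cd/T,\ c^2R^2\},\qquad\pi=\frac{\sqrt b}{cR}.
$$

Since $d\ge N/R$, we have $b\ge1$. The other hypotheses of Lemma 5 hold by construction, and its uniform dissimilarity bound equals $\sigma$. The oracle therefore needs more than

$$
c^2TR\sqrt b=\Omega\big(\min\{\sqrt{dNR},\,NR\}\big)=\Omega\big(\sqrt{dNR}\big)\quad\text{clients.}
$$

(b) Set

$$
b=\max\big\{1,\ c(dR^2/N)^{2/3}\big\},\qquad\pi=\frac b{cR^2},\qquad T=\Big\lfloor\frac{cN\sqrt b}{R^2}\Big\rfloor .
$$

Then $N\sqrt b\ge\sqrt c\,(dN^2R^2)^{1/3}$. If $T=0$, this quantity is less than $R^2/c$, and we are done.

Otherwise, $d\le NR$ gives $\pi\le1$, and $d\ge N/R^2$ gives $Tb\le cNb^{3/2}/R^2\le cd$. Also $T\sqrt b\le c\pi N$. The mean-square bound in Lemma 5 equals $\sigma^2$. The oracle therefore needs more than $c^2TR^2=\Omega(N\sqrt b)$ clients, which proves the claim. ∎
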